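# Concurrent RLSVI with Aggregated States: A Corrected Regret Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) state two worst-case regret bounds for $N$ agents running randomized least-squares value iteration (RLSVI) on $\Gamma$ aggregated states. We show that the theorem is false as printed, since no algorithm satisfies either bound in full generality. We then give a short proof of a corrected theorem. After retuning, their one-episode update has regret $\tilde O(\epsilon KHN+H^{5/2}\sqrt{\Gamma KN}+H^3\Gamma N)$ over $K$ episodes of length $H$, where $\epsilon$ is the aggregation error. This gives their one-episode bound for $K\ge\sqrt{HN}$. For $K\ge HN$ it gives their full-history bound, with the $\epsilon$-term corrected, without storing the history. Neither threshold can be lowered by a power of $N$. The proof consists of a last-crossing argument and a telescoping sum, and it extends to the infinite horizon.

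## 1 Introduction

Agents that explore the same environment and pool their observations should each learn faster than they would alone. RLSVI [2] is a natural method here, because every agent can perturb the common data in its own way. Chen et al. [1] combine it with state aggregation. Their main result [1, Theorem 2] asserts that the total regret is

$$\tilde O\big(\epsilon\sqrt K\,HN+H^{5/2}\Gamma\sqrt{KN}\big)\tag{1}$$

when all data are stored, and

$$\tilde O\big(\epsilon KHN+KH^{5/2}\Gamma\sqrt N\big)\tag{2}$$

when only the latest episode is stored.

**Our Contributions.** We do not prove this statement literally, because it is false. Proposition 3 shows that three corrections are needed:

- a start-up term linear in $N$ must be added;
- the $\epsilon$-term must be linear in $K$;
- the tuning must change.

Theorem 2 makes these corrections and obtains both rates from one argument. It keeps the update rule, the private Gaussian perturbations, the backward induction and the averaging step of [1]. It adds no assumption on the environment.

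The proof rests on two facts about a single aggregated state. First, if its estimate is low, only the samples received since the estimate was last high matter, and they can be summed without weights. Second, its error, multiplied by a suitable count, telescopes. The only outside tools are the Azuma–Hoeffding inequality and the Gaussian tail bound. As in [1], optimism comes from a bonus that dominates the injected noise.

**Related Work.** The closest result is that of Dong, Van Roy and Zhou [4], who prove $\tilde O(\epsilon KH+H^{5/2}\sqrt{\Gamma K})$ for one agent, building on Jin et al. [3]. From these papers we take step sizes of order $H/(\text{number of visits})$, the placement of $\epsilon$ in the bonus, and the recursion over periods with factor $1+1/H$. Tabular concurrent and federated versions appear in [5, 6, 7]. The regret bound of [7] also has a start-up term linear in $N$.

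The usual analysis [3, 4, 8] unrolls the update and estimates products of step sizes. With batches, the resulting weights are not predictable, and [7] develops special concentration bounds for them. The method of [6] avoids these products by dividing the visits into stages. We use neither products nor stages.

Our devices are classical in other settings. The last-crossing step is the argument behind Lindley's queueing recursion [9], and telescoping against inverse step sizes is familiar from online gradient descent [10]. Writing regret as a sum of gaps is the performance-difference identity [11], used for Q-learning in [12]. Our first two counterexamples adapt known constructions for batched learning [13, 14] and for misspecified models [15, 16].

Section 2 gives the model, Section 3 the algorithm and main results, and Section 4 the infinite-horizon extension. All proofs are in the appendices.

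## 2 Finite-Horizon Concurrent Learning

The environment is a finite Markov decision process (MDP) with horizon $H$, period-dependent transitions and deterministic rewards in $[0,1]$. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions. They lie in $[0,H]$ and vanish at $h=H+1$.

In episode $k\in[K]$, agent $p\in[N]$ starts at $s_1^p$ and follows a policy $\pi^{kp}$ fixed before the episode. Its state and action in period $h$ are $(s^p_{k,h},a^p_{k,h})$. Given their policies, the agents move independently. They share data between episodes.

**Regret.** As in [1],

$$\mathrm{Regret}=\sum_{k=1}^K\sum_{p=1}^N\big(V_1^*-V_1^{\pi^{kp}}\big)(s_1^p).$$

### 2.1 Aggregated-state Representations

**Definition 1** ([1, 4]). Maps $\phi_h:\mathcal S\times\mathcal A\to[\Gamma]$ form an *$\epsilon$-error aggregation* if $Q_h^*$ varies by at most $\epsilon$ on each set $\phi_h^{-1}(\gamma)$.

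We call $x=(h,\gamma)$ a *cell* and ignore empty cells. We take $\epsilon\le H$, since every aggregation has error at most $H$.

## 3 Finite-horizon Algorithm and Regret Bound

After episode $k$ there are a shared table $Q_k$ and private tables $Q_k^p$, indexed by cells. All entries start at a cap $C$. Put

$$V^p_{k,h}(s)=\max_aQ_k^p(h,\phi_h(s,a)),\qquad V^p_{k,H+1}=0,$$

and define $V_{k,h}$ from $Q_k$ in the same way.

In episode $k$, agent $p$ acts greedily with respect to $Q^p_{k-1}$. Let $\mathcal B_k(x)$ index the transitions $(s_j,a_j,r_j,s_j')$ made from cell $x$ in that episode, and let $n_k(x)\le N$ be their number. We drop $x$ when it is clear. For $h=H,\dots,1$, each agent updates each visited cell by

$$Q_k^p(x)=\min\Big\{C,\ \xi_k+(1-\alpha_k)Q_{k-1}(x)+\frac{\alpha_k}{n_k}\sum_{j\in\mathcal B_k}\big(r_j+V^p_{k,h+1}(s_j')+w_j^p\big)\Big\}.\tag{3}$$

The perturbations $w_j^p\sim\mathcal N(0,\beta_k/(1+m_k))$ are drawn independently. Here $\beta_k=\frac12H^3\log(2H\Gamma k)$, and $m_k$ is a count specified below. The shared entry $Q_k(x)$ is the average of $Q_k^p(x)$ over the agents that visited $x$. Formula (3) is the closed form that [1] uses for its least-squares step in the proof of its Lemma 9, and we take it as the definition.

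**The Tuning of [1].** There $C=H$, $m_k=n_k$ and $\alpha_k=1/(1+m_k)$. The bonus $\xi_k$ is $\epsilon$ plus a positive term of size $\alpha_k\,\tilde O(H^{3/2}/\sqrt{m_k})$. A cell without stored data is reset to $H$. The full-history version averages over all past transitions from $x$, and $m_k$ is their number.

**Our Tuning.** Fix $\delta\in(0,1]$ and let $L=\log(8H\Gamma K^2N^2/\delta)\ge2$. For each cell set

$$c_k=HNL^2+\frac{n_1+\dots+n_k}{H+1},\qquad b_k=\frac{HL}{\sqrt{c_k}},$$

$$\alpha_k=\frac{n_k}{c_k},\qquad \xi_k=\alpha_k(\epsilon+3b_k),\qquad m_k=(H+1)c_k,\qquad C=2H.\tag{4}$$

An unvisited cell keeps its shared value, so $Q^p_k(x)=Q_k(x)=Q_{k-1}(x)$. A larger batch now produces a larger step, whereas in [1] it produces a smaller one. The algorithm stores one episode of data, the tables, and one counter per cell. The preliminary random episode of [1] is not needed.

### 3.1 Worst-case Regret Bound

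**Theorem 2.** *For every MDP with an $\epsilon$-error aggregation, update (3) with tuning (4) satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}\le 6\epsilon KHN+53\,LH^{5/2}\sqrt{\Gamma KN}+104\,L^2H^3\Gamma N.\tag{5}$$

Taking $\delta=1/(KN)$ gives the same order in expectation.

**Comparison with the Bounds of [1].** If $K\ge\sqrt{HN}$, then (5) implies (2). If $K\ge HN$, it implies (1) with $\epsilon KHN$ as the first term, and hence exactly (1) when $\epsilon=0$. The middle term of (5) also improves $\Gamma$ to $\sqrt\Gamma$. The next result explains the differences from [1].

**Proposition 3.** *Parts (a) and (b) hold for every algorithm, even with a free preliminary episode.*

*(a) Let $\ell\ge2$, $N=2^{\ell-2}$, $H=2\ell+1$, $\Gamma=6$ and $\epsilon=0$. On some MDP, the first episode alone has expected regret at least $N/2$.*

*(b) Let $H=\Gamma=1$ and $\epsilon\le1$. On some MDP with $2(K+1)N$ actions, the expected regret is at least $\epsilon KN/2$.*

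*(c) Let $H=1$, $\Gamma=2$ and $K=N^2$. Use the tuning of [1] with $\epsilon=N^{-1/2}$ and a fixed confidence level, breaking ties by lowest index. On some MDP, both versions have regret at least $KN/4$ with probability $1-o(1)$ as $N\to\infty$. For the one-episode version this also holds with $\epsilon=0$.*

In (a) we have $H=O(\log N)$. Hence, for any fixed $\kappa>0$, no algorithm attains (1) when $K\le N^{1-\kappa}$, or (2) when $K\le N^{1/2-\kappa}$. By (b), the first term of (1) is wrong even as $K\to\infty$. In (c) the regret has order $N^3$, while (1), (2) and (5) are all $\tilde O(N^{5/2})$. We do not claim that the factor $H^3\Gamma$ in (5) is optimal.

In [1], bound (1) has no separate proof. The proof of (2), in Lemma 11 there, sums over the visitors to a cell in episode $k$ as if their number were the count from episode $k-1$.

## 4 Infinite-Horizon Algorithm and Regret Bound

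Now let the MDP be stationary. Fix a discount $\eta\in[0,1)$ and put $H=1/(1-\eta)$. Value functions are discounted, and a single map $\phi$ aggregates $Q^*$ with error $\epsilon\le H$.

The agents run without restarts. Time is divided into pseudo-episodes with start times $t_k$ and independent lengths $H_k$, where $\mathbb P(H_k>t)=\eta^t$ for integers $t\ge0$. Following [1, Section 4],

$$\mathrm{Regret}(T)=\mathbb E\sum_{k:\,t_k\le T}\ \sum_{p=1}^N\big(V^*-V^{\pi^{kp}}\big)(s^p_{t_k}).$$

The cells are the elements of $[\Gamma]$. After each pseudo-episode we apply (3) and (4), with $\eta V_{k-1}(s_j')$ in place of $V^p_{k,h+1}(s_j')$. In $L$ we replace $K$ by $T$ and take $\delta=1/(TN)$.

**Theorem 4.** *This algorithm satisfies*

$$\mathrm{Regret}(T)\le\tilde O\big(\epsilon TN+H^{3/2}\sqrt{\Gamma TN}+H^3\Gamma N\big).$$

The proof of [1, Theorem 7] treats $\eta$ as a constant and the reward averaging time $\tau$ as at least $1$. With those conventions, Theorem 4 gives its bound $\tilde O(\epsilon TN+\tau^{3/2}T\Gamma\sqrt N)$ for $T\ge\sqrt N$. For $T\ge N$ it gives $\tilde O(\epsilon TN+\tau^{3/2}\Gamma\sqrt{TN})$. Our single update replaces the repeated sweeps and restarts in the pseudocode of [1]. We make no claim about the average-reward regret used in Appendix D there.

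## Appendix A: Proofs for the Finite-Horizon Case

For a cell $x=(h,\gamma)$ and a transition $j\in\mathcal B_k(x)$, define:

- $q(x)=\max\{Q_h^*(s,a):\phi_h(s,a)=\gamma\}$ and $e_k(x)=Q_k(x)-q(x)$;
- $\zeta_j=r_j+V^*_{h+1}(s_j')-Q_h^*(s_j,a_j)$, the transition noise;
- $\Delta_j^p=(V^p_{k,h+1}-V^*_{h+1})(s_j')$, the error at the next state;
- $y_j^p=r_j+V^p_{k,h+1}(s_j')+w_j^p+\epsilon+3b_k$, the target including its bonus.

For visited and unvisited cells alike, the update is

$$Q_k^p=\min\Big\{2H,\ \frac{(c_k-n_k)Q_{k-1}+\sum_{j\in\mathcal B_k}y_j^p}{c_k}\Big\},\qquad 0\le c_k-n_k=c_{k-1}-\frac{H}{H+1}\,n_k.\tag{6}$$

The shared entry is always an average of private entries. Also, $b_k$ is nonincreasing in $k$ and at most $H$.

Let $g_h(s,a)=V_h^*(s)-Q_h^*(s,a)\ge0$ be the gap, and put $G_h=\sum_{k,p}g_h(s^p_{k,h},a^p_{k,h})$. Let $\mathcal E$ be the event that:

1. for every cell and every $t$, any $t$ consecutive visits satisfy $|\sum\zeta_j|\le H\sqrt{tL}$;
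2. every perturbation satisfies $|w_j^p|\le b_k$;
3. $\mathrm{Regret}\le\sum_hG_h+H^2\sqrt{KNL}$.

We check that $\mathbb P(\mathcal E)\ge1-\delta$. The Azuma–Hoeffding inequality says that a sum of $t$ martingale differences, each conditionally confined to an interval of length $\lambda$, exceeds $\lambda\sqrt{tL}$ in absolute value with probability at most $2e^{-2L}$. Reveal the transitions in lexicographic order of $(k,p,h)$, and the perturbations after each episode.

For item 1, the $\zeta_j$ of one cell, padded with zeros to length $KN$, are such differences with $\lambda=H$. There are at most $H\Gamma K^2N^2$ choices of a cell and a block of visits.

For item 2, each of the $KHN^2$ perturbations has conditional variance at most $H^2L/(2c_k)=b_k^2/(2L)$. It therefore violates the bound with probability at most $2e^{-L}$.

For item 3, the gaps along one trajectory have a sum in $[0,H^2]$. Since $g_h(s_j,a_j)=V_h^*(s_j)-V_{h+1}^*(s_j')-r_j+\zeta_j$, this sum has conditional mean $(V_1^*-V_1^{\pi^{kp}})(s_1^p)$. Apply the inequality to the $KN$ trajectories with $\lambda=H^2$.

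The total failure probability is at most $2e^{-2L}(H\Gamma K^2N^2+1)+2e^{-L}KHN^2\le\delta$.

From now on assume $\mathcal E$. Item 2 and Definition 1 give

$$2b_k\ \le\ y_j^p-q-\zeta_j-\Delta_j^p\ \le\ \epsilon+4b_k.\tag{7}$$

### A.1 Proof of the Finite-Horizon Main Result: Theorem 2

We use Lemmas 5–7 below. Define

$$D_h=\sum_{k,p}(V_{k-1,h}-V_h^*)(s^p_{k,h}),\qquad W_h=\sum_{\gamma,k}n_k(h,\gamma)\,e_{k-1}(h,\gamma).$$

Then $D_{H+1}=0$, and $D_1\ge0$ by Lemma 5.

Suppose an agent takes action $a$ at state $s$ in period $h$ of episode $k$, thereby visiting cell $x$. By Lemma 6, it is greedy for a table within $2d_{k-1,h}$ of $Q_{k-1}$. Hence $V_{k-1,h}(s)\le Q_{k-1}(x)+4d_{k-1,h}$. Subtract $Q_h^*(s,a)\ge q(x)-\epsilon$ and sum over $k$ and $p$:

$$G_h+D_h\le W_h+\epsilon KN+4N\sum_kd_{k,h}.\tag{8}$$

Next, sum Lemma 7 over the cells of period $h$. Their visit counts total $KN$, so the square roots of these counts total at most $\sqrt{\Gamma KN}$. Lemma 6 gives $\Delta_j^p\le(V_{k-1,h+1}-V^*_{h+1})(s_j')+d_{k,h+1}$. Thus

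$$\frac{H}{H+1}W_h\le D_{h+1}+N\sum_kd_{k,h+1}+\epsilon KN+13LH^{3/2}\sqrt{\Gamma KN}+2L^2H^2\Gamma N.\tag{9}$$

Since $\sum_kd_{k,h}\le16LH^2\Gamma\le8L^2H^2\Gamma$, inequalities (8) and (9) yield

$$G_h+D_h\le\Big(1+\frac1H\Big)D_{h+1}+R,\qquad R=3\epsilon KN+26LH^{3/2}\sqrt{\Gamma KN}+52L^2H^2\Gamma N.$$

Multiply by $(1+1/H)^{h-1}$ and sum over $h$. All the $D_h$ cancel except $D_1\ge0$, and every $G_h$ is nonnegative. Therefore

$$\sum_hG_h\le R\sum_{h=1}^H(1+1/H)^{h-1}\le2HR.$$

Item 3 of $\mathcal E$ now gives (5). ∎

### A.2 Lemmas for a Single Aggregated State

**Lemma 5 (Optimism).** *Every private and shared entry at $x$ is at least $q(x)$. Consequently $V^p_{k,h}\ge V_h^*$ and $V_{k,h}\ge V_h^*$.*

*Proof.* Use induction on the order in which entries are computed. Fix $x$ and $k$. By induction, $\Delta_j^p\ge0$ in every target used at $x$ up to and including episode $k$.

Put $b=b_k$ and $v_i=\min_pQ_i^p(x)-q-b$ for $i\le k$. We must show that $v_k\ge-b$, so assume $v_k<0$. Since $v_0=2H-q-b\ge0$, there is a last index $\ell<k$ with $v_\ell\ge0$.

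For $\ell<i\le k$ we have $v_i<0$, so the smallest private entry is below the cap. Using (6), (7), $b_i\ge b$ and $Q_{i-1}\ge\min_pQ^p_{i-1}$, we get

$$c_iv_i\ge(c_i-n_i)v_{i-1}+\sum_{j\in\mathcal B_i}(\zeta_j+b).$$

The first term on the right is nonnegative for $i=\ell+1$. For later $i$ it is at least $c_{i-1}v_{i-1}$, because $v_{i-1}<0$ and $c_i-n_i\le c_{i-1}$. Add these inequalities and apply item 1 of $\mathcal E$ to the $t=n_{\ell+1}+\dots+n_k$ visits:

$$c_kv_k\ge tb-H\sqrt{tL}\ge-\frac{H^2L}{4b}\ge-c_kb.$$

The second step completes the square, and the last uses $c_kb^2=H^2L^2$. ∎

**Lemma 6 (Movement of the tables).** *Let $d_{k,h}=8H\sum_\gamma\alpha_k(h,\gamma)$, with $d_{0,h}=d_{k,H+1}=0$. In period $h$, every entry of $Q_k^p$ and of $Q_k$ is within $d_{k,h}$ of the corresponding entry of $Q_{k-1}$. Moreover, $\sum_kd_{k,h}\le16LH^2\Gamma$.*

*Proof.* By Lemma 5 all entries lie in $[0,2H]$, so all targets lie in $[0,8H]$. Update (6) therefore moves an entry by at most $8H\alpha_k$ from $Q_{k-1}$, and averaging preserves this. For each cell,

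$$\sum_k\alpha_k=(H+1)\sum_k\frac{c_k-c_{k-1}}{c_k}\le(H+1)\log\frac{c_K}{c_0}\le2HL.\qquad∎$$

**Lemma 7 (Telescoping).** *For a cell with $n=n_1+\dots+n_K$ visits, indexed by $j$,*

$$\frac{H}{H+1}\sum_kn_ke_{k-1}\le\sum_j\max_p\Delta_j^p+\epsilon n+13LH^{3/2}\sqrt n+2L^2H^2N.$$

*Proof.* Drop the cap in (6), apply (7), and use $Q_k\le\max_pQ_k^p$:

$$c_ke_k\le c_{k-1}e_{k-1}-\frac{H}{H+1}\,n_ke_{k-1}+\sum_{j\in\mathcal B_k}\Big(\max_p\Delta_j^p+\epsilon+\zeta_j+4b_k\Big).$$

Sum over $k$. The boundary terms satisfy $c_Ke_K\ge0$ by Lemma 5, and $c_0e_0\le2L^2H^2N$. Finally, $\sum_j\zeta_j\le H\sqrt{nL}$, and

$$\sum_kn_kb_k=HL(H+1)\sum_k\frac{c_k-c_{k-1}}{\sqrt{c_k}}\le2HL(H+1)\sqrt{c_K-c_0}\le3LH^{3/2}\sqrt n.\qquad∎$$

## Appendix B: Proofs for the Counterexamples

We prove the three parts of Proposition 3 in turn.

**(a)** Take three states, *on*, *off* and *goal*, two actions, and the identity aggregation. Draw $u\in\{0,1\}^{2\ell}$ uniformly. Agents start at *on*. Playing $u_h$ there in period $h$ leads to *on* if $h<2\ell$, and to *goal* if $h=2\ell$. Every other move leads to *off*. The reward is $1$ at *goal* and $0$ elsewhere, so the optimal value is $1$.

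Fix all of the algorithm's randomness. Each policy then specifies a string to be played while at *on*. With probability at most $N2^{-\ell}=1/4$, some string in the preliminary episode matches the first half of $u$. This event depends only on that half. Outside it, the observed data also depend only on that half, so each agent succeeds in episode 1 with conditional probability at most $2^{-\ell}\le1/4$. The expected regret, averaged over $u$, is thus at least $N/2$, and some $u$ attains this.

**(b)** Take one state, and put all $2(K+1)N$ actions in one cell. A uniformly chosen action pays $\epsilon$, and the others pay $0$. Fix the algorithm's randomness. If it sees only zero rewards, it tries at most $(K+1)N$ actions. With probability at least $1/2$ the paying action is not among these, and no reward is collected. The average regret is therefore at least $\epsilon KN/2$.

In both (a) and (b), the regret in question never exceeds twice the stated lower bound. It therefore exceeds half that lower bound with probability at least $1/3$. So the high-probability readings of (1) and (2) fail too.

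**(c)** Take one state and two actions in separate cells, with rewards $0$ and $1/2$ in that order. This is an $\epsilon$-error aggregation for every $\epsilon\ge0$. In episode 1 all agents play action 1.

When all agents play the same action, its count is at least $N$, so its perturbations have variance $O(\log N/N)$. There are polynomially many such perturbations. With probability $1-o(1)$, all are at most $1/4$ in absolute value. Assume this holds.

If $\epsilon=N^{-1/2}$, the uncapped update of action 1 is at least $1+\epsilon-\frac54\alpha_k\ge1$ in both versions. Its value stays at the cap, so all agents keep playing it. The regret is $KN/2$.

If $\epsilon=0$ in the one-episode version, then $\xi_k=o(\alpha_k)$. The action just played falls from $1$ to at most $1-\alpha_k/4+\xi_k<1$, while the other is reset to $1$. All agents therefore alternate between the two actions, and the regret is at least $KN/4$. ∎

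## Appendix C: Proof for the Infinite-Horizon Case

*Proof of Theorem 4.* Let $g(s,a)=V^*(s)-Q^*(s,a)\in[0,H]$, and let $G$ be the sum of all agents' gaps up to time $T$. Iterating the Bellman equation gives

$$(V^*-V^\pi)(s_0)=\mathbb E_\pi\sum_{t\ge0}\eta^tg(s_t,a_t).$$

Since $\eta^t=\mathbb P(H_k>t)$, this is the expected sum of gaps over one pseudo-episode. The event $t_k\le T$ is decided before pseudo-episode $k$ begins. By memorylessness, the last pseudo-episode overruns $T$ by at most $H$ steps in expectation. Hence

$$\mathrm{Regret}(T)\le\mathbb E\,G+NH^2.$$

For the analysis, cut the last pseudo-episode at $T$ and update once more. Set

$$\zeta_j=r_j+\eta V^*(s_j')-Q^*(s_j,a_j),\qquad\Delta_j^p=\eta(V_{k-1}-V^*)(s_j').$$

Items 1 and 2 of $\mathcal E$ hold with probability at least $1-\delta$, as before. Also $\mathbb P(H_k>HL^2)\le e^{-L}$. So with probability at least $1-2\delta$, both items hold and all lengths are at most $HL^2$, which ensures $n_k\le c_k$. On this event (6) and (7) hold, and Lemmas 5–7 follow by the same proofs with the index $h$ removed.

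Define $D$ and $W$ as in Appendix A.1, summing over all $TN$ transitions. Let $D'$ be the sum $D$ with each state $s_j$ replaced by its successor $s_j'$. The arguments for (8) and (9) give

$$G+D\le W+\epsilon TN+4NHL^2\sum_kd_k,$$

$$\frac{H}{H+1}W\le\eta D'+\epsilon TN+13LH^{3/2}\sqrt{\Gamma TN}+2L^2H^2\Gamma N.$$

Before time $T$, each successor is the agent's next current state. The shared table changes only at the end of pseudo-episode $k$, and then by at most $d_k$. Every summand of $D$ and $D'$ lies in $[0,2H]$. Hence

$$0\le D'\le D+N\sum_kd_k+2HN.$$

Since $(1+1/H)\eta\le1$, the term $D$ cancels when these inequalities are combined. With $\sum_kd_k\le16LH^2\Gamma$, we obtain

$$G\le\tilde O\big(\epsilon TN+H^{3/2}\sqrt{\Gamma TN}+H^3\Gamma N\big).$$

The complementary event adds at most $2\delta\cdot TNH=2H$ to $\mathbb E\,G$. ∎
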